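\documentclass[11pt]{article}
\usepackage{algorithm,algpseudocode,amsmath,amsthm,amssymb,parskip,cite}
\usepackage[scale=0.75]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{mydef}{Definition}
\def\R{\mathbb{R}}
\def\O{\mathcal{O}}
\def\>{\rangle}
\def\<{\langle}
\def\Id{\mathrm{Id}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title{Exact classical diagonalization of low-rank semidefinite and generic Hessians from the Kerenidis--Prakash data structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many quantum algorithms for low-rank matrices, including the negative curvature algorithm of Zhang, Hsieh, Liu and Tao, assume that the input is stored in the binary trees of Kerenidis and Prakash. These algorithms and their dequantized versions spend $\poly(1/\epsilon)$ queries to estimate eigenvalues to accuracy $\epsilon$. We show that on semidefinite and on generic low-rank inputs, a classical algorithm avoids this cost by reading the stored sums.

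For every positive semidefinite $d\times d$ matrix of rank $r$, a deterministic algorithm makes $\O(r^4\log d)$ reads and reduces the eigenproblem exactly to one of order $\O(r^2)$. For every positive semidefinite matrix of trace at most one, a randomized algorithm finds the spectrum with $\O(k^4\log^2(1/\epsilon)\log d)$ expected reads, where $k$ is the numerical rank at tolerance $\Theta(\epsilon^2)$. The exponent $2$ in the tolerance cannot be lowered. In contrast, already at rank three, sample-and-query algorithms need $\Omega(\epsilon^{-1})$ queries, and quantum algorithms with state-preparation, entry and norm oracles need $\Omega(\epsilon^{-1/2})$.

For almost every Hessian of known rank $r$, of any signature, $\O(r^4)$ reads solve negative curvature finding exactly. Some inputs must be excepted: worst-case indefinite Hessians of rank two need $\Omega(\epsilon^{-2})$ classical or $\Omega(\epsilon^{-1})$ quantum reads.
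\end{abstract}

\section{Introduction}

Second-order optimization methods depend on the spectrum of the Hessian $H=\nabla^2 f(x)$. Where $f$ is convex, the spectrum determines the Newton step. At a saddle point, an eigenvector with a negative eigenvalue gives a direction of descent \cite{carmon}. In dimension $d$, even writing down such a vector takes time $d$.

Zhang, Hsieh, Liu and Tao \cite{source} proposed to avoid this cost for Hessians of rank $r\ll d$. They assume that $H$ is stored in the data structure of Kerenidis and Prakash \cite{kp}, prepare an eigenvector by quantum singular value estimation, and read it out as a combination of a few columns of $H$. The two problems below ask for output of this short form.

\noindent\textbf{Spectrum Finding problem:}
\textit{Given a stored symmetric matrix $H$, list all its eigenvalues to within $\epsilon$. Zeros may be omitted from the list.}

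\noindent\textbf{Negative Curvature Finding (NCF) problem} \cite{source}\textbf{:}
\textit{Given a stored symmetric matrix $H$ and $0<\epsilon<\alpha$, either output a sparse vector $c$ such that $u=Hc\ne0$ satisfies}
\[
u^THu\le(-\alpha+\epsilon)\|u\|^2,
\]
\textit{or report correctly that $\lambda_{\min}(H)\ge-\alpha$.}

Since the work of Tang \cite{tang}, it has been known that classical algorithms can also solve low-rank problems in time polylogarithmic in $d$. The quantum algorithms keep a polynomial advantage in the rank, the precision and the condition number. In this comparison, both sides use the data structure only to produce samples or states and to look up entries and norms. The structure also contains partial sums. We ask what a classical algorithm gains by computing with them.

\subsection{Related work}

\textbf{Quantum algorithms}: Singular value estimation \cite{kp} has cost proportional to $\|H\|_F/\epsilon$. Singular value transformation \cite{gslw} has a similar cost for resolving spectral features of width $\epsilon$. The read-out of \cite{source,gs} selects a basis of columns and estimates its Gram matrix statistically, which again costs a power of $1/\epsilon$. Lemma 2 of \cite{source} shows that the independence of $r$ columns can be decided exactly from a principal submatrix. Our starting point is that their Gram matrix can often be computed exactly as well.

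\textbf{Dequantized algorithms}: The algorithms of \cite{tang,chia,bt} use sample-and-query (SQ) access and have cost polynomial in $1/\epsilon$. Eigenvalue estimation by sampling is studied in \cite{sw,mww}. Chakrabarti \textit{et al.} \cite{quartic} prove that a quartic gap in the normalized Frobenius norm is tight for several tasks. Our results concern precision and conditioning, and do not affect that gap. Chepurko \textit{et al.} \cite{chepurko} obtain faster algorithms with sketching methods and their own data structures, whereas we leave the structure of \cite{kp} unchanged. Cotler, Huang and McClean \cite{chm} observed that exact entries can make SQ access stronger than access to quantum states. Our separation holds even when the quantum algorithm is given exact entries.

\textbf{Column selection}: Semidefinite matrices can be approximated from a number of entries nearly linear in $d$ \cite{mw,cetw}. Choosing column weights by least squares with the entrywise square of the matrix goes back to Belabbas and Wolfe \cite{bw} and to Gauthier and Suykens \cite{gsu}. The closest method to ours is the sequential selection of Hutchings and Gauthier \cite{hg}, which scans all $d$ indices in each step. We use the same least-squares formulation. What is new is that the stored trees give the sum of the residual over every dyadic interval, and that a walk guided by these signed sums can replace the scan. Our analysis adapts a volume argument from greedy approximation \cite{dpw} and the usual argument for herding \cite{blo}.

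\subsection{Our contribution}

A \emph{probe} reads one node of the data structure. As in \cite{source,kp,tang}, the structure is given and the cost of building it is not counted. The stored sums are assumed to be exact.

\textbf{Semidefinite matrices}: At low rank, the dependence on precision and conditioning disappears.

\begin{theorem}\label{thm:exact}
Let $H\succeq0$ have rank $r$. A deterministic algorithm, which need not know $r$, uses $\O(r^4\log d)$ probes and $\O(r^6+r^4\log d)$ arithmetic operations to find a set $S$ with $|S|\le r(r+1)/2$ and a diagonal matrix $W$ such that
\[
H^2=H_{:,S}\,W\,H_{S,:}\,.
\]
The nonzero eigenvalues of $H$ are those of $WH_{S,S}$, with multiplicity. Corresponding orthonormal eigenvectors are obtained, without further probes, as combinations of the columns in $S$.
\end{theorem}

Exact low rank is not needed. Let $\rank_\theta(H)$ be the least $k\ge1$ such that the eigenvalues after the largest $k$ sum to at most $\theta$.

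\begin{theorem}\label{thm:main}
Let $H\succeq0$, $\tr H\le1$ and $0<\epsilon\le1/2$, and put $k=\rank_{\epsilon^2/128}(H)$. A randomized algorithm, which need not know $k$, always returns the spectrum of $H$ with Euclidean error at most $\epsilon$. Its expected number of probes is
\[
\O\big(\min\{k^4\log^2(1/\epsilon),\ \epsilon^{-4}\}\,\log d\big).
\]
A deterministic variant uses $\O(k'^4\log^2(d/\epsilon)\log d)$ probes, where $k'=\rank_{\epsilon^2/(32d^2)}(H)$.
\end{theorem}

For exponentially decaying spectra the cost is polylogarithmic in both $d$ and $1/\epsilon$. Section \ref{sec:read} derives eigenvectors, matrix functions, and samples from the states that a quantum algorithm would prepare.

\textbf{Negative curvature}: For indefinite matrices the same identity holds outside a set of measure zero, and it tolerates sufficiently small errors in the entries.

\begin{theorem}\label{thm:ncf}
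Let $H=Y^TJY$, where $Y\in\R^{r\times d}$, $J$ is a diagonal sign matrix and $r(r+1)/2\le d$. Given $r$, a deterministic algorithm uses $\O(r^4)$ probes, $\O(r^6)$ arithmetic operations and one eigenproblem of order $r$, with the following guarantees.
\begin{enumerate}
\item For all $Y$ outside a proper algebraic subset, it finds the nonzero eigenvalues of $H$ and their eigenvectors exactly. It therefore solves NCF for all $\alpha$ and $\epsilon$.
\item Let $Y=Y_0+\sigma\Gamma$, where $Y_0$ has entries in $[-1,1]$ and $\Gamma$ has independent standard Gaussian entries. Let $\sigma,\delta,\epsilon\in(0,1/2]$. With probability at least $1-\delta$, the algorithm solves NCF on every stored symmetric matrix whose entries are within $\epsilon(\sigma\delta/d)^C$ of those of $H$. Here $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

\textbf{Lower bounds}: The partial sums, the tolerance $\epsilon^2$ and some restriction on indefinite inputs are all necessary. The access models are defined in Section \ref{sec:models}.

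\begin{theorem}\label{thm:lower}
The following hold for all sufficiently small $\epsilon$, for success probability $2/3$, and on instances with $d\le\poly(1/\epsilon)$.
\begin{enumerate}
\item Consider Spectrum Finding for $H\succeq0$ of rank $3$ and trace $1$, whose nonzero eigenvalues are within a factor $2$ of each other. It takes $\Theta(\epsilon^{-1})$ SQ queries and $\Theta(\epsilon^{-1/2})$ quantum oracle queries.
\item Let $10\le\ell\le1/\epsilon$. Spectrum Finding for $H\succeq0$ with $\tr H\le1$ and $\rank_{(\ell\epsilon)^2}(H)\le2$ needs $\Omega(\ell)$ classical or $\Omega(\sqrt\ell)$ quantum probes.
\item NCF for indefinite $H$ of rank $2$ with $\|H\|_F=1$ needs $\Omega(\epsilon^{-2})$ classical or $\Omega(\epsilon^{-1})$ quantum probes.
\end{enumerate}
\end{theorem}

Theorem \ref{thm:exact} solves the instances of part 1 with $\O(\log(1/\epsilon))$ probes. So on this problem, a deterministic reader of the data structure is exponentially faster than every algorithm, quantum or classical, that uses only the standard oracles built from it. Part 3 shows that the factor $\epsilon^{-1}$ in the NCF algorithm of \cite{source} is optimal in the worst case, even with access to every stored number.

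Section \ref{sec:pre} fixes notation. Section \ref{sec:alg} gives the algorithm for semidefinite matrices, and Section \ref{sec:read} gives the read-out. Section \ref{sec:ncf} treats indefinite matrices, Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:con} concludes.

\section{Preliminary}\label{sec:pre}

\subsection{Notations and definitions}

We write $[d]=\{1,\dots,d\}$ and $a_+=\max\{a,0\}$. The matrix $H$ is real and symmetric, with entries $h_{ij}$, columns $h_j$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Submatrices are denoted by $H_{S,S}$, $H_{:,S}$ and $H_{S,:}$. For symmetric matrices we use the inner product $\<P,Q\>=\tr(PQ)$, and distances are in the Frobenius norm.

After padding with zeros, $d\ge2$ is a power of two. The \emph{dyadic intervals} are obtained from $[d]$ by repeated halving. For $f:[d]\to\R$ we write $f(I)=\sum_{j\in I}f(j)$.

\begin{mydef}
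For $H\succeq0$ and $0<\theta\le1$, let $k=\rank_{\theta^2/8}(H)$ and
\[
N(\theta)=\frac{k(k+1)}2\,\log_2\frac8{\theta^2}.
\]
\end{mydef}

We count exact arithmetic operations. If the entries are fixed-point numbers, the weights computed below solve small rational linear systems. Their bit lengths are then polynomial in $|S|$, $\log d$ and the word length.

\subsection{Techniques}

\subsubsection{Access models}\label{sec:models}

The data structure of \cite{kp} has one binary tree for each row and one for the row norms. The leaves of the $i$-th tree determine the entries $h_{ij}$. For each dyadic interval $I$, the trees store
\[
T_i(I)=\sum_{j\in I}h_{ij}^2\quad(i\in[d]),\qquad T_0(I)=\sum_{j\in I}\|h_j\|^2 .
\]
A \emph{quantum probe} reads the nodes in superposition. Two weaker models are usually derived from this structure.

With \emph{SQ access}, an algorithm can query $h_{ij}$, $\|h_i\|$ and $\|H\|_F$. It can also sample $i$ with probability proportional to $\|h_i\|^2$, and, for a given $i$, sample $j$ with probability proportional to $h_{ij}^2$.

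With \emph{quantum oracle access}, it can query the same entries and norms in superposition. It can also apply
\[
U_H:|i\>|0\>\mapsto\frac1{\|h_i\|}\sum_jh_{ij}|i\>|j\>,\qquad
V_H:|0\>\mapsto\frac1{\|H\|_F}\sum_i\|h_i\|\,|i\>,
\]
their inverses and their controlled versions. It must be correct for every unitary completion of these maps.

\subsubsection{Known bounds}

Let $P,Q$ be real symmetric matrices. The Hoffman--Wielandt inequality \cite{bhatia} says that their sorted spectra are within Euclidean distance $\|P-Q\|_F$. If $g:\R\to\mathbb C$ is $\Lambda$-Lipschitz, then
\begin{equation}\label{eq:lip}
\|g(P)-g(Q)\|_F\le\Lambda\|P-Q\|_F .
\end{equation}
Indeed, in terms of the eigenpairs $(a_i,v_i)$ of $P$ and $(b_j,v'_j)$ of $Q$, the square of the left side is $\sum_{i,j}|g(a_i)-g(b_j)|^2(v_i^Tv'_j)^2$.

We also use three standard query bounds.
\begin{itemize}
\item Distinguishing $n$-bit strings of weight $0$ from those of weight $1$ needs $\Omega(n)$ classical or $\Omega(\sqrt n)$ quantum queries \cite{bbbv}.
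\item For small $\epsilon$ and $n\ge\epsilon^{-4}$, distinguishing weight $3n/4$ from weight $3n/4-\lceil6\epsilon n\rceil$ needs $\Omega(\epsilon^{-2})$ classical queries, by the usual bound for biased coins, or $\Omega(\epsilon^{-1})$ quantum queries \cite{nw}.
\item Amplitude amplification finds a recognizable outcome of unknown probability $p>0$ in $\O(p^{-1/2})$ expected rounds \cite{bhmt}.
\end{itemize}

\section{Classical Spectrum Finding algorithm}\label{sec:alg}

In this section and the next, $H\succeq0$. Algorithm \ref{alg:main} builds a set $S$ of columns together with real weights. It calls the descent of Section \ref{sec:descent}, which has a random and a greedy version.

\begin{algorithm}[ht]
\caption{Weighted Column Selection}\label{alg:main}
\begin{algorithmic}[1]
\Require The stored matrix $H\succeq0$ and an accuracy $\epsilon\ge0$.
\Ensure A set $S$, the matrix $B=H_{S,S}$ and the matrix $W=\diag(w)$.
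\State $S\gets\varnothing$.
\Loop
\State Solve $Kw=b$, where $K=(h_{st}^2)_{s,t\in S}$ and $b=(T_s([d]))_{s\in S}$.
\State Define $\rho(I)=T_0(I)-\sum_{s\in S}w_sT_s(I)$, to be evaluated on demand.
\State \textbf{if} $\rho([d])\le\epsilon^2$ \textbf{then return} $S,B,W$.
\State Run the descent on $\rho$, and add the resulting index to $S$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Challenges}

There are three difficulties. First, eigenvalues depend on the inner products $h_s^Th_t$, while the trees store only sums of squares. We pass to a space in which these sums are themselves inner products.

Second, an important column may be too light to be sampled. We locate it through its effect on the sums over the intervals that contain it.

Third, the residual has both signs, so we cannot sample in proportion to its size, and the search may be drawn to noise. We show that an upper bound on the probability of each index is enough.

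\subsection{Residual evaluation}

Let $X=H^{1/2}$ have columns $x_j$, and put $\phi_j=x_jx_j^T$. These objects appear only in the analysis. They satisfy
\begin{equation}\label{eq:lift}
\sum_j\phi_j=H,\qquad\<\phi_i,\phi_j\>=h_{ij}^2,\qquad\|\phi_j\|_F=h_{jj}.
\end{equation}
Let $L_S$ be the span of $\{\phi_s\}_{s\in S}$, and let $\Delta_j=\dist(\phi_j,L_S)$.

\begin{lemma}\label{lem:res}
Suppose that $\{\phi_s\}_{s\in S}$ is linearly independent. Then $K$ is invertible, and $G=\sum_{s\in S}w_s\phi_s$ is the orthogonal projection of $H$ onto $L_S$. With $R=H-G$,
\[
\rho(I)=\sum_{j\in I}\<R,\phi_j\>,\qquad\rho([d])=\|R\|_F^2,\qquad\rho(j)\le\|R\|_F\,\Delta_j .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:lift}, $K$ is the Gram matrix of the $\phi_s$, and $\<H,\phi_j\>=\|h_j\|^2$. So $Kw=b$ is the system of normal equations for the projection. Moreover $T_0(I)=\sum_{j\in I}\<H,\phi_j\>$ and $T_s(I)=\sum_{j\in I}\<\phi_s,\phi_j\>$, which gives the first formula. The other two follow from $R\perp L_S$ and $\sum_j\phi_j=H$.
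\end{proof}

The algorithm therefore knows its own error exactly. It can evaluate $\rho$ on any dyadic interval with $|S|+1$ probes.

\subsection{Signed descent}\label{sec:descent}

Let $f:[d]\to\R$ satisfy $f([d])>0$. The descent starts at $[d]$ and moves from an interval to one of its halves $I_0,I_1$ until it reaches a single index. The \emph{greedy} version takes a half with the larger value of $f$. The \emph{random} version takes $I_a$ with probability
\[
\frac{f(I_a)_+}{f(I_0)_++f(I_1)_+}.
\]

\begin{lemma}\label{lem:descent}
The greedy descent ends at an index $j$ with $f(j)\ge f([d])/d$. The random descent ends at each index $j$ with probability at most $f(j)_+/f([d])$.
\end{lemma}

\begin{proof}
A greedy step keeps at least half of the value. In the random version, every visited interval $I$ has $0<f(I)\le f(I_0)_++f(I_1)_+$. The step to $I_a$ thus has probability at most $f(I_a)_+/f(I)$, and these bounds telescope along the path.
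\end{proof}

In both versions, the index added by Algorithm \ref{alg:main} has $\rho(j)>0$ and hence $\Delta_j>0$. So the hypothesis of Lemma \ref{lem:res} holds throughout the run.

\subsection{Error analysis and time complexity}

Suppose the algorithm stops with $|S|=n$. It has used $\O((n+1)^2\log d)$ probes. If $K^{-1}$ is updated by bordering, it has used $\O((n+1)^3+n^2\log d)$ arithmetic operations. On return, $\|H-G\|_F\le\epsilon$.

Since $G=X_{:,S}WX_{:,S}^T$ and $B=X_{:,S}^TX_{:,S}$, the matrices $G$ and $WB$ have the same nonzero eigenvalues. By Hoffman--Wielandt, these eigenvalues, padded with zeros, give the spectrum of $H$ with Euclidean error at most $\epsilon$. It remains to bound $n$.

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Take $\epsilon=0$ and the greedy descent. All $\phi_j$ lie in the space of symmetric matrices supported on the range of $H$, which has dimension $r(r+1)/2$. Each round enlarges $L_S$, so $n\le r(r+1)/2$. On return $G=H$, and therefore $H^2=XGX=H_{:,S}WH_{S,:}$. The eigenvectors are given by Theorem \ref{thm:coord} below with $\epsilon=0$, after rescaling $H$.
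\end{proof}

For general $H$, the following lemma replaces the dimension count. Its proof is in Appendix A.

\begin{lemma}\label{lem:volume}
Let $\tr H\le1$ and $0<\theta\le1$. There are numbers $\tau_j\ge0$ with $\sum_j\tau_j\le\theta$ and the following property. Call the insertion of $j$ into $S$ \emph{productive} if $\Delta_j>2\tau_j$ just before it. Then every sequence of insertions contains at most $N(\theta)$ productive ones.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Use the random descent, and apply Lemma \ref{lem:volume} with $\theta=\epsilon/4$. While the algorithm runs, $\|R\|_F>\epsilon$. By Lemmas \ref{lem:res} and \ref{lem:descent}, given the past, index $j$ is chosen with probability at most
\[
\frac{\rho(j)_+}{\|R\|_F^2}\le\frac{\Delta_j}{\epsilon}.
\]
The round is thus unproductive with probability at most $\sum_j2\tau_j/\epsilon\le1/2$. It follows that $n$ is stochastically dominated by the number of fair coin tosses needed to see $\lfloor N(\theta)\rfloor+1$ heads. Hence $\mathbb E\,n^2=\O(N(\epsilon/4)^2)=\O(k^4\log^2(1/\epsilon))$.

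For the second term in the minimum, write $a=\|R\|_F^2$. By Lemma \ref{lem:descent} and $\tr H\le1$, with probability at least $1/2$ the chosen index has $\rho(j)>ah_{jj}/2$. Inserting it lowers $a$ by $\rho(j)^2/\Delta_j^2\ge\rho(j)^2/h_{jj}^2\ge a^2/4$, so $1/a$ grows by at least $1/4$. No round increases $a$. There are therefore at most $\lceil4/\epsilon^2\rceil$ such rounds, and $\mathbb E\,n^2=\O(\epsilon^{-4})$ as before.

For the deterministic variant, use the greedy descent and $\theta=\epsilon/(2d)$. Then
\[
\Delta_j\ge\frac{\rho(j)}{\|R\|_F}\ge\frac{\|R\|_F}d>2\theta\ge2\tau_j .
\]
Every round is productive, so $n\le N(\epsilon/(2d))$.
\end{proof}

As an example, let $h_{ij}=e^{-\|p_i-p_j\|^2}/d$ for arbitrary points $p_i$ in the unit ball of $\R^D$, with $D$ fixed. Truncate the series of $e^{2p_i^Tp_j}$ at degree $a$. This writes $H$ as a matrix of rank at most $\binom{a+D}{D}$ plus a positive semidefinite remainder of trace at most $\sum_{i>a}2^i/i!$. So $k=\O(\log^D(1/\epsilon))$, and the spectrum costs $\O(\log^{4D+2}(1/\epsilon)\log d)$ expected probes.

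\section{State Read-out}\label{sec:read}

We now write eigenvectors as combinations of columns, the form of output proposed in \cite{source}. We then show how to simulate a measurement of such a vector. Throughout this section $\tr H\le1$.

\subsection{Coordinates and matrix functions}

Let $S,B,W$ be the output of Algorithm \ref{alg:main}. Put $A=B^{1/2}WB^{1/2}$, and let $F$ be the pseudoinverse of $B^{1/2}$.

\begin{theorem}\label{thm:coord}
Let $v_i$ be orthonormal eigenvectors of $A$ with eigenvalues $\mu_i>0$, and put $u_i=H_{:,S}Fv_i/\sqrt{\mu_i}$. Then
\[
|u_i^Tu_j-\delta_{ij}|\le\frac{\epsilon}{\sqrt{\mu_i\mu_j}},\qquad
\|Hu_i-\mu_iu_i\|\le\frac\epsilon{\sqrt{\mu_i}}.
\]
For every $\Lambda$-Lipschitz function $g:\R\to\mathbb C$,
\[
\big\|Hg(H)-g(0)H-H_{:,S}F\big(g(A)-g(0)\Id\big)FH_{S,:}\big\|_F\le\Lambda\epsilon .
\]
\end{theorem}

\begin{proof}
The matrix $Q=X_{:,S}F$ is an isometry on the range of $B$, which contains the range of $A$. Also $G=QAQ^T$ and $XQ=H_{:,S}F$. So the vectors $z_i=Qv_i$ are orthonormal eigenvectors of $G$, and $u_i=Xz_i/\sqrt{\mu_i}$. Consequently
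\[
u_i^Tu_j=\delta_{ij}+\frac{z_i^TRz_j}{\sqrt{\mu_i\mu_j}},\qquad
Hu_i-\mu_iu_i=\frac{XRz_i}{\sqrt{\mu_i}}.
\]
The first two bounds follow from $\|R\|_F\le\epsilon$ and $\|X\|\le1$.

Next, $g(G)=g(0)\Id+Q(g(A)-g(0)\Id)Q^T$. The matrix in the last bound is therefore $X(g(H)-g(G))X$, and \eqref{eq:lip} applies.
\end{proof}

With $g(x)=(e^{itx}-1)/x$ we obtain $e^{itH}=\Id+Hg(H)$ with Frobenius error at most $t^2\epsilon/2$. With $g(x)=1/(\lambda+|x|)$ and $\lambda>0$ we obtain $(H+\lambda\Id)^{-1}=(\Id-Hg(H))/\lambda$ with error at most $\epsilon/\lambda^3$. Each entry of these approximations costs $\O(|S|+1)$ further probes. For exponentially decaying spectra, the cost is thus polylogarithmic in the evolution time $t$ and in $1/\lambda$.

\subsection{Sampling}

Let $c$ have $\nu$ nonzero entries and let $u=Hc\neq0$. Measuring the state $|u\>$ gives $j$ with probability $p(j)=u_j^2/\|u\|^2$. Rejection sampling from the columns is slow when the sum $Hc$ involves heavy cancellation. Algorithm \ref{alg:sample} instead fits the function $u_j^2$ by a combination of squared rows, and corrects the fit whenever it finds an overestimate.

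\begin{algorithm}[ht]
\caption{State Sampling}\label{alg:sample}
\begin{algorithmic}[1]
\Require The stored matrix $H\succeq0$, the vector $c$, and parameters $\epsilon,\eta,N$.
\Ensure An index $j\in[d]$.
\State Obtain $S$ from Algorithm \ref{alg:main}, with accuracy $\epsilon$ and the random descent.
\State Choose $t$ uniformly from $[M]$, where $M=\lceil N/\eta\rceil$.
\For{$t$ rounds}
\State Solve $Ka=(u_s^2)_{s\in S}$, and define $q(I)=\sum_{s\in S}a_sT_s(I)$.
\State Obtain $j$ by the random descent on $q$. If $q(j)>(1+\eta)u_j^2$, add $j$ to $S$.
\EndFor
\State \textbf{return} the last $j$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sample}
Let $0<\eta\le1/3$, and choose the parameters in one of two ways:
\begin{enumerate}
\item $\epsilon=0$ and $N=r(r+1)/2$, where $r\ge\rank H$;
\item $\epsilon=\eta^2\mu$ and $N\ge N(\epsilon/4)$, where $0<\mu\le\|Hc\|^2/(c^THc)$.
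\end{enumerate}
Then Algorithm \ref{alg:sample} samples from $p$ within total variation distance $5\eta$. Its expected number of probes is $\O(N(N\log d+\nu)/\eta)$.
\end{theorem}

\begin{proof}
We treat the second choice first. Put $Z=(Xc)(Xc)^T$. Then $u_j^2=\<Z,\phi_j\>$ and $\|Z\|_F=c^THc\le\|u\|^2/\mu$. The matrix $\sum_sa_s\phi_s$ is the projection of $Z$ onto $L_S$. Also $\|R\|_F\le\epsilon$ continues to hold as $S$ grows. Hence in every round
\[
|q(j)-u_j^2|\le\|Z\|_F\,\Delta_j,\qquad
q([d])=\|u\|^2-\<Z,R\>\ge(1-\eta)\|u\|^2 .
\]
Call $j$ \emph{bad} if $q(j)>(1+\eta)u_j^2$. A bad index has $\Delta_j>0$, so $K$ stays invertible. It also has $q(j)\le(1+\eta)\|Z\|_F\Delta_j/\eta$. By Lemma \ref{lem:descent}, it is chosen with probability at most $2\Delta_j/(\eta\mu)$.

Apply Lemma \ref{lem:volume} with $\theta=\epsilon/4$. A round makes an unproductive insertion with probability at most $4\theta/(\eta\mu)=\eta$. If all $M$ rounds were run, the expected number that choose a bad index would be at most $N+\eta M\le2\eta M$. So round $t$ chooses a bad index with probability at most $2\eta$.

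By Lemma \ref{lem:descent} again, the probability that $j$ is returned and is not bad is at most $\frac{1+\eta}{1-\eta}p(j)\le(1+3\eta)p(j)$. The total variation distance is therefore at most $2\eta+3\eta$. The final set $S$ has expected size $\O(N)$, and a round costs $\O(|S|\log d+\nu)$ probes. This gives the stated cost.

For the first choice, $R=0$ and $q([d])=\|u\|^2$. At most $N$ rounds choose a bad index, because each of them enlarges $L_S$. The rest of the proof is unchanged.
\end{proof}

For a matrix of rank $r$, the cost is independent of $\lambda_r$. This holds even when $u$ is the eigenvector of an exponentially small nonzero eigenvalue.

\section{Negative Curvature Finding}\label{sec:ncf}

When $H$ is indefinite, the numbers $h_{ij}^2$ come from an indefinite bilinear form, and $\rho([d])=0$ no longer certifies success. If the rank is known, we can instead collect enough columns to span all symmetric matrices of order $r$. Algorithm \ref{alg:ncf} needs only entries and row norms.

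\begin{algorithm}[ht]
\caption{Negative Curvature Finding}\label{alg:ncf}
\begin{algorithmic}[1]
\Require The stored matrix $H$, the rank $r$, and the parameters $\alpha,\epsilon$.
\Ensure A negative curvature direction, or the report $\lambda_{\min}(H)\ge-\alpha$.
\State Put $m=r(r+1)/2$, $S=[m]$ and $S_0=[r]$. Read $B=H_{S,S}$ and $b=(\|h_s\|^2)_{s\in S}$.
\State Solve $Kw=b$, where $K=(h_{st}^2)_{s,t\in S}$, and put $W=\diag(w)$.
\State Form $M_2=(BWB)_{S_0,S_0}$ and $M_3=(BWBWB)_{S_0,S_0}$.
\State Solve $M_3c=\lambda M_2c$ with $c^TM_2c=1$. Let $(\hat\lambda,c)$ be a solution with the least $\lambda$.
\State If $\hat\lambda\le-\alpha+\epsilon/2$, return $c$, which describes $u=H_{:,S_0}c$. Otherwise make the report.
\end{algorithmic}
\end{algorithm}

Let $y_j$ be the columns of $Y$. Let $\Phi$ be the $m\times m$ matrix whose columns represent $y_sy_s^T$, $s\in S$, in an orthonormal basis of the symmetric matrices of order $r$. The next lemma is proved in Appendix A.

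\begin{lemma}\label{lem:smooth}
In the setting of Theorem \ref{thm:ncf}(2), put $P=d/(\sigma\delta)$. With probability at least $1-\delta$, the norms $\|Y\|$, $\|Y_{:,S_0}^{-1}\|$ and $\|\Phi^{-1}\|$ are all at most $P^{\O(1)}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:ncf}]
The cost is clear from the description of the algorithm.

\emph{Part 1.} We have $h_{ij}^2=\<y_iy_i^T,Jy_jy_j^TJ\>$. Hence $K=\Phi^TO\Phi$, where the orthogonal matrix $O$ represents conjugation by $J$. The polynomial $\det\Phi\cdot\det Y_{:,S_0}$ is not identically zero: take the first columns of $Y$ to be $e_1,\dots,e_r$, followed by all $e_a+e_b$ with $a<b$. Suppose that it does not vanish at $Y$.

Then $K$ is invertible and the matrices $y_sy_s^T$ form a basis, so $YY^T=\sum_sw'_sy_sy_s^T$ for some $w'$. Taking inner products with $Jy_ty_t^TJ$ for $t\in S$ gives $Kw'=b$. Thus $w'=w$ and $YY^T=Y_{:,S}WY_{:,S}^T$. Substituting this into
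\[
H^2=Y^TJ(YY^T)JY,\qquad H^3=Y^TJ(YY^T)J(YY^T)JY
\]
gives $M_2=(H^2)_{S_0,S_0}$ and $M_3=(H^3)_{S_0,S_0}$.

The columns of $H_{:,S_0}$ form a basis of the range of $H$. For $u=H_{:,S_0}c$ we have $\|u\|^2=c^TM_2c$ and $u^THu=c^TM_3c$. Step 4 therefore diagonalizes $H$ on its range.

\emph{Part 2.} Assume the bounds of Lemma \ref{lem:smooth}. Then $\|K^{-1}\|\le\|\Phi^{-1}\|^2$. Since $M_2\succeq(H_{S_0,S_0})^2$, also $\|M_2^{-1}\|\le\|Y_{:,S_0}^{-1}\|^4$. So $H$, $K^{-1}$, $w$ and $M_2^{-1}$ all have norm at most $P^{\O(1)}$.

Let the stored matrix $\tilde H$ have entries within $\xi=\epsilon P^{-C}$ of those of $H$, and mark the computed quantities by tildes. The errors in $\tilde B,\tilde K,\tilde b$ have norm at most $P^{\O(1)}\xi$. For large $C$ we get $\|\tilde K^{-1}\|\le2\|K^{-1}\|$, and the identity
\[
\tilde w-w=\tilde K^{-1}\big(\tilde b-b-(\tilde K-K)w\big)
\]
gives the same kind of bound for $\tilde w$. Thus, for $a=2,3$, both $\tilde M_a$ and $(\tilde H^a)_{S_0,S_0}$ are within $P^{\O(1)}\xi$ of $M_a$. All implied exponents are absolute and independent of $C$.

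For large enough $C$, it follows that for every $c\ne0$ the three quotients
\[
\frac{c^TM_3c}{c^TM_2c},\qquad\frac{c^T\tilde M_3c}{c^T\tilde M_2c},\qquad
\frac{u^T\tilde Hu}{\|u\|^2}\quad(u=\tilde H_{:,S_0}c)
\]
have positive denominators and agree within $\epsilon/4$. We also have $\|\tilde H-H\|\le d\xi\le\epsilon/4$.

A returned vector therefore has Rayleigh quotient at most $-\alpha+3\epsilon/4$. Conversely, suppose $\lambda_{\min}(\tilde H)<-\alpha$. Then $H$ has an eigenvalue below $-\alpha+\epsilon/4<0$. Hence $\hat\lambda<-\alpha+\epsilon/2$, and a vector is returned.
\end{proof}

\section{Lower bounds}\label{sec:lower}

This section proves the three parts of Theorem \ref{thm:lower}.

\subsection{Access without the partial sums}

\begin{proof}[Proof of Theorem \ref{thm:lower}(1)]
Let $n=\lfloor1/(13\epsilon)\rfloor$, and split $3n$ indices into three classes of size $n$. Give each index $j$ of class $a$ the vector $y_j=e_a\in\R^3$. The matrix with entries $y_i^Ty_j/(3n)$ is the \emph{baseline}.

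Now fix a sign $s$, and choose one uniformly random index in each class. Replace the chosen vector of class $a$ by $(e_a+se_{a+1})/\sqrt2$, with $a+1$ taken cyclically. Define $H$ by the same formula as the baseline. Then
\[
\Sigma:=\sum_jy_jy_j^T=n\,\Id+\tfrac s2(\one\one^T-\Id).
\]
The nonzero eigenvalues of $3nH$ are $n+s$, $n-s/2$ and $n-s/2$, so $H$ satisfies the promise. The two possible values of $\lambda_1$ differ by $1/(6n)>2\epsilon$. A correct algorithm must therefore determine $s$.

We have $9n^2\|h_j\|^2=y_j^T\Sigma y_j$. This equals $n$ at an unmodified index and $n+1/2$ at a modified one. So $\|H\|_F$ is the same for all instances. We compare the real run with a run on the baseline in which this common value is reported as the Frobenius norm. The baseline run is independent of $s$ and of the modified indices.

In the SQ model, each query of the baseline run names a modified index with probability at most $2/n$. If it does not, an entry or norm query has the same answer in both runs, and a sampling query has distributions within total variation distance $\O(1/n)$. After $Q$ queries the runs can thus be coupled to agree except with probability $\O(Q/n)$. This holds for both signs, so $Q=\Omega(n)$.

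In the quantum model, the state prepared by $V_H$ is within $\O(n^{-1/2})$ of its baseline. So is the state prepared by $U_H$ for each unmodified $i$. Fix completions for the baseline, with $U_H$ block diagonal in $i$. Obtain completions for $H$ by composing with the plane rotations between corresponding states.

Each real oracle then differs from its baseline by $\O(n^{-1/2})$ in norm, apart from the blocks that name a modified index. For any fixed state, these blocks have expected squared amplitude $\O(1/n)$. The same holds for inverses and controlled versions. By the hybrid argument \cite{bbbv}, the final states of the two runs have expected distance $\O(Q/\sqrt n)$. Hence $Q=\Omega(\sqrt n)$.

For the upper bounds, let $H\succeq0$ have rank $r$ and trace at most $1$, and put $\kappa=\lambda_1/\lambda_r$. The stopping rule of Algorithm \ref{alg:main} uses only entries and norms. Let $E=\{j:\Delta_j>0\}$. Since $H\preceq H^2/\lambda_r$ and $\|H\|_F^2\le\lambda_1$,
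\[
\|R\|_F\le\sum_{j\in E}h_{jj}\le\kappa\sum_{j\in E}\frac{\|h_j\|^2}{\|H\|_F^2}.
\]
While $\|R\|_F>\epsilon$, a sampled row therefore lies in $E$ with probability more than $\epsilon/\kappa$. By \eqref{eq:lift}, membership in $E$ can be tested from $|S|+1$ new entries. Replace the descent by repeated sampling, or by amplitude amplification on $V_H$. There are at most $r(r+1)/2$ rounds, so the expected costs are $\O(r^4\kappa/\epsilon)$ and $\O(r^4\sqrt{\kappa/\epsilon})$.
\end{proof}

\subsection{The tolerance in the numerical rank}

\begin{proof}[Proof of Theorem \ref{thm:lower}(2)]
Let $d$ be the power of two in $(\ell/10,\ell/5]$. Put $\beta=5d\epsilon\le1$ and $\gamma=\sqrt{1+2\beta^2}-1\le\beta^2$. Let $M^{(0)}=\one\one^T+\gamma\Id$. For $a\in[d/2]$, obtain $M^{(a)}$ by the following replacement of the diagonal block on $\{2a-1,2a\}$:
\[
\begin{pmatrix}1+\gamma&1\\1&1+\gamma\end{pmatrix}\ \longrightarrow\
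\begin{pmatrix}1+\beta&1-\beta\\1-\beta&1+\beta\end{pmatrix}.
\]
Each $M^{(a)}$ is a positive semidefinite matrix of rank at most $2$ plus a diagonal matrix with entries in $[0,\gamma]$. So $H=M^{(a)}/(2d)$ is positive semidefinite, has trace at most $1$, and satisfies $\sum_{i>2}\lambda_i\le\gamma/2\le(\ell\epsilon)^2$.

The second eigenvalue of $M^{(0)}$ is $\gamma\le\beta$. For $a\ge1$, the vector $e_{2a-1}-e_{2a}$ is an eigenvector of $M^{(a)}$ with eigenvalue $2\beta$. It is orthogonal to $\one$, whose Rayleigh quotient is at least $d\ge2\beta$. So the second eigenvalue is at least $2\beta$. The corresponding values of $\lambda_2(H)$ differ by at least $\beta/(2d)>2\epsilon$.

Finally, $(1+\gamma)^2+1=(1+\beta)^2+(1-\beta)^2$. Thus all these matrices have the same internal nodes, and $M^{(a)}$ differs from $M^{(0)}$ in only four leaves. Deciding whether $a=0$ is an unstructured search among $d/2$ items.
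\end{proof}

Take $\ell=\epsilon^{-\zeta}$ for any fixed $0<\zeta<1$. This shows that no bound of the form $\poly(k,\log(d/\epsilon))$ holds if $k$ is the numerical rank at tolerance $\epsilon^{2-2\zeta}$.

\subsection{Worst-case saddle points}

\begin{proof}[Proof of Theorem \ref{thm:lower}(3)]
Let $d$ be the least power of two with $d\ge\epsilon^{-4}$. For $z\in\{0,1\}^d$ of weight $(1/2+t)d$, put
\[
H=(\one\one^T-2zz^T)/d .
\]
All entries are $\pm1/d$. So $\|H\|_F=1$, the internal nodes are independent of $z$, and each probe can be simulated by $\O(1)$ queries to $z$.

Restricting $H$ to the span of $z$ and $\one-z$ shows that its nonzero eigenvalues are $-t\pm\sqrt{1/2-t^2}$. On $0\le t\le1/4$, the negative one has derivative at most $-1/2$. Set $\alpha=(1+\sqrt7)/4-\epsilon$.

If $t=1/4$, then $\lambda_{\min}=-\alpha-\epsilon$, and the algorithm must return a vector. If $t=1/4-\lceil6\epsilon d\rceil/d$, then $\lambda_{\min}\ge-\alpha+2\epsilon$, and no valid vector exists. The algorithm thus distinguishes the two weights, and the counting bounds of Section \ref{sec:pre} apply.
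\end{proof}

\section{Conclusion}\label{sec:con}

The data structure assumed by low-rank quantum algorithms is exponentially more useful, for some eigenvalue problems, than the oracles usually derived from it. For positive semidefinite matrices of rank $r$, it gives an exact deterministic diagonalization with $\O(r^4\log d)$ probes. For all positive semidefinite matrices of trace at most one, the cost is polynomial in $\log(d/\epsilon)$ and in the numerical rank at tolerance $\Theta(\epsilon^2)$, and the exponent of this tolerance is optimal.

For negative curvature finding, the quantum advantage in precision is real in the worst case. Among Hessians of a known exact rank, however, it is confined to a set of measure zero. We have not tried to optimize the dependence on the rank, and its best possible exponent remains open.

\appendix
\section{}

\textbf{The proof of Lemma \ref{lem:volume}:}
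\begin{proof}
Let $k=\rank_{\theta^2/8}(H)$, and let $\Pi$ be the projector onto the span of $k$ leading eigenvectors of $H$. Let $V$ be the space of symmetric matrices $M$ with $M=\Pi M\Pi$. Its dimension is $D=k(k+1)/2$. We have
\[
\dist(\phi_j,V)^2=\|x_j\|^4-\|\Pi x_j\|^4\le2\|x_j\|^2\,\|x_j-\Pi x_j\|^2 .
\]
Moreover $\sum_j\|x_j\|^2=\tr H\le1$ and $\sum_j\|x_j-\Pi x_j\|^2=\sum_{i>k}\lambda_i\le\theta^2/8$. The Cauchy--Schwarz inequality gives $\sum_j\dist(\phi_j,V)\le\theta/2$. So the numbers
\[
\tau_j=\dist(\phi_j,V)+\tfrac\theta2\|\phi_j\|_F
\]
sum to at most $\theta$.

Let $j_1,\dots,j_n$ be the productive insertions, in order. We may assume $n>D$, since $N(\theta)\ge D$. Each $\phi_{j_i}$ is nonzero, so $\tau_{j_i}>0$ and we can put $\psi_i=\phi_{j_i}/\tau_{j_i}$. Then
\[
\|\psi_i\|_F\le2/\theta,\qquad\dist(\psi_i,V)\le1,\qquad
\dist(\psi_i,\operatorname{span}\{\psi_1,\dots,\psi_{i-1}\})>2 .
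\]

Consider the Gram matrix of the $\psi_i$. By the third bound, its determinant is at least $4^n$. By the first, its $D$ largest eigenvalues sum to at most $4n/\theta^2$. By the second, the matrix with columns $\psi_i$ is within Frobenius distance $\sqrt n$ of a matrix of rank at most $D$. So the other $n-D$ eigenvalues of the Gram matrix sum to at most $n$. The inequality of arithmetic and geometric means, applied to each group, gives
\[
4^n\le\Big(\frac{4n}{\theta^2D}\Big)^{D}\Big(\frac n{n-D}\Big)^{n-D}\le\Big(\frac{4en}{\theta^2D}\Big)^{D}.
\]
With $x=n/D$, this reads $4^x\le4ex/\theta^2$. Since $ex\le2^{x+1}$, we get $2^x\le8/\theta^2$, that is, $n\le N(\theta)$.
\end{proof}

\textbf{The proof of Lemma \ref{lem:smooth}:}
\begin{proof}
The norm of the $s$-th row of the inverse of a matrix is the reciprocal of the distance from its $s$-th column to the span of the other columns. It suffices to bound these distances from below.

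For $\Phi$, fix $s$ and condition on all other columns of $Y$. Choose a symmetric matrix $Q$ with $\|Q\|_F=1$ that is orthogonal to every $y_ty_t^T$ with $t\in S\setminus\{s\}$. The distance in question is at least $|y_s^TQy_s|$. The matrix $Q$ has an eigenvalue $a$ with $|a|\ge r^{-1/2}$. Condition also on the components of $y_s$ orthogonal to a corresponding eigenvector. Then $y_s^TQy_s=ag^2+a_0$, where $a_0$ is fixed and $g$ is Gaussian with variance $\sigma^2$.

The set of $g$ with $|ag^2+a_0|\le\gamma$ has length at most $2\sqrt{2\gamma/|a|}$. Therefore
\[
\Pr\big[\,|y_s^TQy_s|\le\gamma\,\big]\le2r^{1/4}\sqrt\gamma/\sigma .
\]

For $Y_{:,S_0}$, the same conditioning bounds each distance from below by the absolute value of a Gaussian of variance $\sigma^2$. This is at most $\gamma$ with probability at most $\gamma/\sigma$.

Since $r\le m\le d$, a union bound with $\gamma=P^{-\O(1)}$ shows that all $m+r$ distances exceed $\gamma$, except with probability $\delta/2$. Both inverses then have norm at most $\sqrt d/\gamma$. Finally, $\mathbb E\|Y\|_F^2\le2rd$, so by Markov's inequality $\|Y\|^2\le4rd/\delta$ except with probability $\delta/2$.
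\end{proof}

\end{document}
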